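# The Limits of Certifying Myopic Policies from Transition Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent can afford to act myopically when its actions have little effect on its environment. Epperlein et al. quantified this with a bound on the loss of the myopic policy that is computed from the transition probabilities and holds for all compatible rewards. We determine how far a bound of this kind can be improved. The best such bound is a total variation radius, which the existing bound can exceed by a factor that grows with the number of states. For weakly controlled environments with $A$ actions, we give a semidefinite bound within a factor $(1+o(1))\sqrt A$ of this radius, and we prove that every factor below $\sqrt{A-1}$ is NP-hard to achieve. When control is strong and all policies have ergodicity coefficient at most $1-1/H$, the optimal factor is $H\sqrt A$ up to logarithms. Even with two actions, it is NP-hard to tell whether myopic play loses almost nothing for every reward or almost everything for some reward.

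## 1 Introduction

The designer of a reinforcement learning (RL) agent must decide whether the agent should plan ahead. If actions do not affect state transitions, maximizing the immediate reward is optimal. The RLAPSE framework of Epperlein et al. [1] automates the decision with an *orchestrator*, which tests the observed transitions for dependence on the actions. The test does not use the rewards. It is justified by a bound on the relative loss of the myopic policy which, once that policy is specified, does not use the rewards either.

Exact independence is a demanding requirement. In the broker example of [1], every purchase may move suppliers' prices a little, while no purchasing policy changes their long-run distribution appreciably. A broker who could certify this would be safe buying myopically, whatever value it places on each commodity. It is natural to seek a sharper bound, and an orchestrator that measures how much the actions matter.

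We show that the obstacle is computational, and we determine its size. With weak control, the best factor achievable in polynomial time is asymptotically $\sqrt A$, including the leading constant. With strong control, a further factor of the mixing time is necessary and sufficient, up to logarithms.

### 1.1 Paper structure

Section 2 recalls the bound of [1]. Section 3 defines certificates and discusses related work. Section 4 states the results, Section 5 works through two examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Primer on myopic policies

Consider a Markov decision process (MDP) with $N$ states, $A\ge2$ actions, and deterministic rewards $r(s,a)\ge0$ with maximum $\bar r>0$. The row vector $P(s,a)$ has entries $P(j\mid s,a)$.

All MDPs below are unichain. Each stationary, possibly randomized, policy $\pi$ thus has a transition matrix $P_\pi$, a unique stationary row vector $w_\pi$, a reward vector $r_\pi$, and a gain $g_\pi=w_\pi r_\pi$. The optimal gain $g^*$ is attained by such a policy [2].

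We label actions so that the myopic policy $\pi^C$ always plays action 1, and write $P_C,w_C,r_C,g^C$ for its quantities. The ergodicity coefficient $\tau_1(Y)$ of a stochastic matrix is the largest total variation distance between two of its rows. It satisfies $\|xY\|_1\le\tau_1(Y)\|x\|_1$ whenever the entries of $x$ sum to zero.

For $\tau_1(P_C)<1$, the bound of [1, Section 4.1] is

$$
\frac{g^*-g^C}{\bar r}\le\beta:=\frac{\rho}{1-\tau_1(P_C)},\qquad
\rho=\max_s\sum_j\max_a|P(j\mid s,a)-P(j\mid s,1)|. \tag{1}
$$

It is informative only when $\beta<1$.

## 3 Certificates for myopic policies

**Definition 1.** The *worst-case myopic gap* $D(P)$ is the supremum of $(g^*-g^C)/\bar r$ over all rewards for which action 1 is myopic in every state.

Thus $D(P)$ is the smallest quantity that could replace $\beta$ in (1). For one given reward, the gap can be computed by linear programming. Our subject is guarantees that, like (1), cover all rewards at once.

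**Definition 2.** A *$K$-tight certificate* on a class of transition tensors is a function $B$ satisfying $D(P)\le B(P)\le K\,D(P)$ on that class. It is *efficient* if it is computable in polynomial time from a rational tensor $P$.

### 3.1 Related work

The bound (1) rests on Seneta's perturbation inequality [3]. Jiang, Singh and Tewari [4] bound the loss of shallow planning through a similar measure of action variation. Algorithms that adapt to bandit structure appear in [5, 6]. To our knowledge, the approximability of $D(P)$ has not been studied.

Our upper bound is a Grothendieck-type inequality, used algorithmically as in Alon and Naor [7]. The closest results concern two-player games. Dukaric [8] proves such an inequality with a square-root dependence on the number of answers and leading constant about $1.78$. For games with $A$ answers on one side and two on the other, Palazuelos and Yin [9] bound the ratio of quantum to classical bias by $O(\sqrt A)$, and give examples with ratio $\Omega(\sqrt A/\ln^2A)$. The order $\sqrt A$ in Theorem 2 is therefore known. Our contributions there are the leading constant 1 and the matching hardness.

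The rounding uses Krivine's power series method [10], in the form used by Regev and Toner [11]. The first hardness proof follows the reduction scheme of Khot, Kindler, Mossel and O'Donnell [12] and uses the invariance principle [13]. The second combines Chan's theorem [14] with the collision argument of the leftover hash lemma [15].

We proceed in three steps:

- A) identify $D(P)$;
- B) find the best efficient certificate under weak control;
- C) quantify the additional cost of strong control.

## 4 Main results

### Preliminaries

An *array* $u$ is a family of vectors $u_{s,a}\in\mathbb R^n$, for $s\in[M]$ and $a\in[A]$, with $u_{s,1}=0$. Put $\phi_s(x)=\max_a\langle u_{s,a},x\rangle\ge0$ and

$$
\mathrm{OPT}(u)=\max_{a(\cdot)}\Big\|\sum_su_{s,a(s)}\Big\|_1=\max_{x\in[-1,1]^n}\sum_s\phi_s(x).
$$

Its semidefinite relaxation is

$$
\mathrm{SDP}(u)=\max\sum_s\sum_{a\ge2}\sum_ju_{s,a}(j)\,\langle b_{s,a},v_j\rangle .
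$$

Here the $v_j$ are unit vectors and, for each $s$, the vectors $b_{s,2},\dots,b_{s,A}$ are orthogonal with $\sum_a\|b_{s,a}\|^2\le1$. This value is computable in polynomial time to arbitrarily small relative error, which we suppress.

We use two hardness results.

**Unique games.** An instance is a distribution on edges $(p,q)$ of a bipartite graph, each carrying a permutation $\sigma_{pq}$ of $[L]$. Its value is the maximum, over labelings $\lambda$, of $\Pr[\lambda(p)=\sigma_{pq}(\lambda(q))]$. Let UG$(c)$ be the following statement: for every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $c$ from value at most $\delta$. It holds for all $c<1/2$ by Khot, Minzer and Safra [16], and for all $c<1$ by the recent preprint [17].

**Hadamard constraints** [14, Theorem 1.1]. Let $k=2^i-1\ge3$. A constraint requires $k$ distinct Boolean variables to lie in a given coset of the code $\{(\langle h,t\rangle)_{t\ne0}:h\in\mathbb F_2^i\}$, so it has $k+1$ satisfying assignments. The value of an instance is the largest fraction of constraints satisfied by one assignment. For every $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $(k+1)2^{-k}+\delta$.

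### 4.1 The best possible bound

**Lemma 1.** $D(P)=\frac12\max_\pi\|w_\pi-w_C\|_1$.

*Proof.* Since $r_\pi\le r_C$ and $0\le r_C\le\bar r$,

$$g_\pi-g^C\le(w_\pi-w_C)r_C\le\tfrac{\bar r}2\|w_\pi-w_C\|_1.$$

Conversely, the reward $r(s,a)=\mathbf 1\{s\in S\}$ has gap $\max_\pi w_\pi(S)-w_C(S)$. Maximize over $S$. ∎

Ties play no role, since an arbitrarily small bonus for action 1 removes them.

### 4.2 Weak control

For $\epsilon=\frac12A^{-1/16}$, define

$$K_A=\frac{\sqrt{A-1}+\epsilon^{-7}}{1-3\epsilon/2}=\big(1+O(A^{-1/16})\big)\sqrt A.$$

**Theorem 2.** *Every array satisfies* $\mathrm{OPT}(u)\le\mathrm{SDP}(u)\le K_A\,\mathrm{OPT}(u)$.

See Section A.1 for the proof. To apply the theorem, let $Z=(I-P_C+\mathbf 1w_C)^{-1}$ and

$$u_{s,a}=w_C(s)\,\big(P(s,a)-P(s,1)\big)Z. \tag{2}$$

This vector is the first-order effect on the stationary distribution of playing $a$ in state $s$.

**Theorem 3.** *If $\beta<2$ and $u$ is given by (2), then $B=\mathrm{SDP}(u)/(2-\beta)$ satisfies*

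$$D(P)\le B\le\frac{2+2\beta}{2-\beta}\,K_A\,D(P).$$

See Section A.2 for the proof. The certificate is $4K_A$-tight wherever (1) is informative, regardless of $N$. Its factor tends to $K_A$ as $\beta\to0$. Our main lower bound matches this.

**Theorem 4.** *Fix $A\ge3$, $\beta_0>0$ and $K<\sqrt{A-1}$. Unless* P = NP*, there is no efficient $K$-tight certificate on the tensors with $A$ actions and $\beta\le\beta_0$. This holds even if all transition probabilities are positive and every row of $P_C$ is uniform.*

See Section A.3 for the proof. It derives hardness of every factor below $c\sqrt{A-1}$ from UG$(c)$. Without the preprint [17], the theorem therefore still holds for $K<\frac12\sqrt{A-1}$.

Intuitively, the effects of decisions in different states may reinforce or cancel one another. The bound (1) assumes that they all reinforce. Deciding whether they can is hard, even arbitrarily close to a contextual bandit.

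### 4.3 Strong control

For an integer $H\ge1$, let $\mathcal E_{A,H}$ be the class of tensors with $A$ actions and $\tau_1(P_\pi)\le1-1/H$ for every $\pi$. No restriction is placed on $\rho$.

**Theorem 5.**

1. *There is an efficient $2HK_A$-tight certificate on $\mathcal E_{A,H}$.*
2. *There are absolute constants $c_0>0$ and $H_0$ such that, for all $A\ge2$ and $H\ge H_0$, no efficient certificate on $\mathcal E_{A,H}$ is $c_0\frac{H}{\ln H}\sqrt{A/\ln A}$-tight, unless* P = NP.
3. *For every $\epsilon\in(0,1/2)$ there is an $H$ such that distinguishing $D(P)\le\epsilon$ from $D(P)\ge1-\epsilon$ on $\mathcal E_{2,H}$ is NP-hard.*

See Section A.4 for the proof, which does not use unique games.

**Corollary 6.** *Unless* NP ⊆ BPP*, no randomized orchestrator that interacts with the environment and runs in time polynomial in $N$ distinguishes the two cases of Theorem 5(3) with success probability $2/3$.*

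*Proof.* Given the tensor, the interaction can be simulated in polynomial time. ∎

## 5 Examples

### 5.1 Two prices

Take two states, with $P(2\mid1,1)=0$ and $P(2\mid2,1)=\tau$. Let action 2 increase both probabilities by $\rho/2<1-\tau$. Then $w_C(2)=0$, while always playing action 2 gives $w_\pi(2)=\beta/2$.

In general $D(P)\le\beta/2$, by Lemma 1 and (4) below. So a bound depending only on $\rho$ and $\tau_1(P_C)$ can improve (1) by exactly a factor of two when $\beta<2$.

### 5.2 Cancelling effects

Let $U$ be the Sylvester–Hadamard matrix of order $N\ge2$, with its all-ones row replaced by zeros. Set $P(j\mid s,1)=1/N$ and $P(j\mid s,2)=(1+U_{sj})/N$. Then $\beta=1$, so (1) gives no information.

Here $u_{s,2}(j)=U_{sj}/N^2$, and $U$ has spectral norm $\sqrt N$. Hence $\mathrm{SDP}(u)\le N^{-1/2}$, and Theorem 3 certifies $D(P)\le N^{-1/2}$. Myopic play is nearly optimal for every reward, although actions change almost every row substantially.

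## 6 Conclusions

The myopic-gap bound of [1] can be replaced by one whose accuracy does not depend on the number of states. Under weak control, the remaining factor $\sqrt A$ is asymptotically optimal unless P = NP. Under strong control, the optimal factor is $H\sqrt A$ up to a factor $O(\ln H\sqrt{\ln A})$, which we have not removed.

## A Appendix

### A.1 Proof of Theorem 2

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$. Let $\psi(t)=\mathbb E\,\mathrm{sign}(\xi+t)$, where $\xi$ is standard Gaussian.

**Lemma 7.** *Every random $y\in\{\pm1\}^n$ satisfies $\sum_s\|\phi_s(y)\|_2\le\mathrm{SDP}(u)$.*

**Lemma 8.** *Let $\theta>0$. To any finite set of unit vectors one can assign jointly Gaussian standard variables $\xi_f$ such that orthogonal vectors receive uncorrelated variables and*

$$\mathbb E\big[e^{\theta\xi_f-\theta^2/2}\,\mathrm{sign}(\xi_v)\big]=\psi(\theta)\langle f,v\rangle\quad\text{for all }f,v.$$

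*Proof of Theorem 2.* Lemma 7 with deterministic $y$ gives $\mathrm{OPT}\le\mathrm{SDP}$.

For the other inequality, take an optimal solution and write $b_{s,a}=\alpha_{s,a}f_{s,a}$, where $\alpha_{s,a}\ge0$ and $f_{s,2},\dots,f_{s,A}$ are orthonormal. With $\epsilon$ as in the definition of $K_A$, choose $\theta$ so that $e^{-\theta^2/2}=\epsilon$. The Gaussian tail bound gives $\psi(\theta)\ge1-\epsilon$.

Apply Lemma 8 and set

$$y_j=\mathrm{sign}(\xi_{v_j}),\qquad X_{s,a}=e^{\theta\xi_{f_{s,a}}-\theta^2/2},\qquad W_s=\sum_{a\ge2}\alpha_{s,a}X_{s,a}.$$

Since the weights $\alpha_{s,a}X_{s,a}$ are nonnegative,

$$\psi(\theta)\,\mathrm{SDP}=\mathbb E\sum_s\sum_{a\ge2}\alpha_{s,a}X_{s,a}\langle u_{s,a},y\rangle\le\sum_s\mathbb E[W_s\phi_s(y)]. \tag{3}$$

For fixed $s$, the $X_{s,a}$ are independent with mean 1. Their fourth central moment is

$$e^{6\theta^2}-4e^{3\theta^2}+6e^{\theta^2}-3\le e^{6\theta^2}=\epsilon^{-12}.$$

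As $\sum_a\alpha_{s,a}^2\le1$, we get $\mathbb EW_s\le\sqrt{A-1}$ and $\mathbb E(W_s-\mathbb EW_s)^4\le3\epsilon^{-12}$.

Let $\Delta=\epsilon^{-7}$ and $T=\sqrt{A-1}+\Delta$. The inequality $(t-\Delta)_+\le t^2/(4\Delta)$ yields

$$\|(W_s-T)_+\|_2\le\frac{\sqrt3\,\epsilon^{-6}}{4\Delta}\le\frac\epsilon2.$$

Insert $W_s\le T+(W_s-T)_+$ in (3). Cauchy–Schwarz and Lemma 7 give

$$(1-\epsilon)\,\mathrm{SDP}\le T\,\mathrm{OPT}+\tfrac\epsilon2\,\mathrm{SDP},$$

which rearranges to the claim. ∎

*Proof of Lemma 7.* Work in the Hilbert space of functions of $y$. Let $a_s(y)$ attain the maximum in $\phi_s(y)$. Take $v_j=y_j$ and

$$b_{s,a}=\phi_s(y)\mathbf 1\{a_s(y)=a\}/\|\phi_s(y)\|_2,$$

with $b_{s,a}=0$ if the denominator vanishes. This solution is feasible. Since $\phi_s(y)=0$ when $a_s(y)=1$, its value is $\sum_s\|\phi_s(y)\|_2$. ∎

*Proof of Lemma 8.* The odd function $h=\psi^{-1}$ satisfies $h'=\sqrt{\pi/2}\,e^{h^2/2}$, and hence $h''=h\,(h')^2$. By induction, all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, and oddness, $h$ is represented on $(-1,1)$ by a power series with nonnegative coefficients.

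Thus $\kappa(t)=h(\psi(\theta)t)/\theta$ is such a series on $[-1,1]$, with $\kappa(0)=0$ and $\kappa(1)=1$. By the Schur product theorem, $\kappa(\langle f,v\rangle)$ is a covariance matrix. Let $(\xi_f)$ be centered Gaussian with this covariance.

Weighting by $e^{\theta\xi_f-\theta^2/2}$ shifts the mean of $\xi_v$ to $\theta\kappa(\langle f,v\rangle)$ and preserves its variance. The expectation in the lemma is therefore $\psi(\theta\kappa(\langle f,v\rangle))=\psi(\theta)\langle f,v\rangle$. ∎

### A.2 Proof of Theorem 3

Let $E_\pi=P_\pi-P_C$ and $d=w_\pi-w_C$. The rows of $E_\pi$ sum to zero and have $\ell_1$ norm at most $\rho$. On zero-sum row vectors, $Z$ acts as $\sum_{t\ge0}P_C^t$. Also $d(I-P_C)=w_\pi E_\pi$. Consequently,

$$d=w_\pi E_\pi Z,\qquad\|xE_\pi Z\|_1\le\beta\|x\|_1\ \text{ for every row vector }x. \tag{4}$$

By (2) and convexity, $\mathrm{OPT}(u)=\max_\pi\|w_CE_\pi Z\|_1$. Since $w_CE_\pi Z=d-dE_\pi Z$, Lemma 1 gives

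$$\mathrm{OPT}(u)\le2(1+\beta)D(P).$$

In the other direction, write $w_\pi=\underline w+d_+$, where $\underline w=\min(w_\pi,w_C)$ entrywise. Let $\pi'$ follow $\pi$ in state $s$ with probability $\underline w(s)/w_C(s)$, and play action 1 otherwise, reading $0/0$ as 0. Then $\underline wE_\pi=w_CE_{\pi'}$. As $\|d_+\|_1=\frac12\|d\|_1$, (4) gives

$$\|d\|_1\le\mathrm{OPT}(u)+\tfrac\beta2\|d\|_1.$$

Hence $D(P)\le\mathrm{OPT}(u)/(2-\beta)$. Theorem 2 completes the proof. ∎

### A.3 Proof of Theorem 4

For a multilinear polynomial $Q=\sum_S\hat Q(S)\prod_{i\in S}z_i$, the influence of coordinate $i$ is $\sum_{S\ni i}\hat Q(S)^2$. We need the following case of the invariance principle. It is [13, Theorem 3.18], applied to a smooth uniform approximation of $(t-1)_+$.

**Lemma 9.** *For all $d$, $A$ and $\zeta>0$ there is an $\iota>0$ with the following property. Let $Q$ have degree at most $d$, $\sum_S\hat Q(S)^2\le1$, and all influences at most $\iota$. Let $y$ and $z$ each have independent coordinates with mean 0, variance 1 and absolute value at most $\sqrt A$. Then*

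$$\big|\mathbb E(Q(z)-1)_+-\mathbb E(Q(y)-1)_+\big|\le\zeta.$$

The reduction evaluates bounded functions on the cube at random points far outside it. A function of one coordinate can reach $\sqrt{A-1}$ there, while Lemma 9 keeps a function with small influences essentially below 1.

**The array.** Assume UG$(c)$ and fix a small $\epsilon>0$. Choose $d$ with $(1-\epsilon)^d\le\epsilon/A$. Take $\iota$ from Lemma 9 with $\zeta=\epsilon/A$, and put $\delta=\epsilon\iota/(d\sqrt A)$. Consider a unique game whose value is at least $c$ or at most $\delta$.

The coordinates of $x\in[-1,1]^n$ are the entries of tables $F_q:\{\pm1\}^L\to[-1,1]$, one for each right vertex $q$. Write $(y\circ\sigma)_i=y_{\sigma(i)}$. For each left vertex $p$, define

$$G_p(y)=\tfrac12\,\mathbb E_{q\mid p}\big[F_q(y\circ\sigma_{pq})-F_q(-y\circ\sigma_{pq})\big],$$

$$Q_p(z)=\sum_{|S|\le d}(1-\epsilon)^{|S|}\hat G_p(S)\prod_{i\in S}z_i.$$

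Then $|G_p|\le1$. The polynomial $Q_p$ is linear in $x$ and has no constant term.

For $\omega\in[A]^L$ and $a\in[A]$, let

$$z^a_i=\frac{A\,\mathbf 1\{\omega_i=a\}-1}{\sqrt{A-1}}.$$

For uniform $\omega$ and fixed $a$, these coordinates are independent, with mean 0 and variance 1.

Index the array by $s=(p,\omega)$, and define it through

$$\langle u_{s,a},x\rangle=\Pr(p)\,A^{-L}\big[Q_p(z^a)-Q_p(z^1)\big].$$

It has polynomial size because $A$ and $L$ are constants. Since $\mathbb E_\omega Q_p(z^1)=0$,

$$\mathrm{OPT}(u)=\max_F\ \mathbb E_{p,\omega}\max_aQ_p(z^a).$$

**Completeness.** Suppose $\lambda$ has value at least $c$, and take $F_q(y)=y_{\lambda(q)}$. Then

$$Q_p(z)=(1-\epsilon)\sum_i\Pr\nolimits_{q\mid p}[\sigma_{pq}(\lambda(q))=i]\,z_i.$$

Choose $a=\omega_{\lambda(p)}$. This makes $z^a_{\lambda(p)}=\sqrt{A-1}$, while every other coordinate still has mean zero. Therefore $\mathrm{OPT}(u)\ge(1-\epsilon)c\sqrt{A-1}$.

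**Soundness.** Suppose the game has value at most $\delta$, and fix any tables. Call $p$ *bad* if $Q_p$ has a coordinate of influence greater than $\iota$, and let $\lambda(p)$ be such a coordinate.

Put $I_q(i)=\sum_{S\ni i,\,|S|\le d}\hat F_q(S)^2$, so that $\sum_iI_q(i)\le d$. The coefficient $\hat G_p(S)$ equals $\mathbb E_{q\mid p}\hat F_q(\sigma_{pq}^{-1}S)$ for odd $|S|$, and vanishes otherwise. For bad $p$, Jensen's inequality thus gives

$$\mathbb E_{q\mid p}\,I_q\big(\sigma_{pq}^{-1}(\lambda(p))\big)>\iota.$$

Label each $q$ at random, choosing $i$ with probability at least $I_q(i)/d$. The expected value of this labeling is at least $\Pr[p\text{ bad}]\,\iota/d$. Hence $\Pr[p\text{ bad}]\le\epsilon/\sqrt A$. For every $p$,

$$\mathbb E_\omega\max_aQ_p(z^a)\le\Big(\sum_a\mathbb EQ_p(z^a)^2\Big)^{1/2}\le\sqrt A,$$

so bad vertices contribute at most $\epsilon$.

Now suppose $p$ is not bad. Without the degree cutoff, $Q_p$ would be the noise operator applied to $G_p$, which is bounded by 1 on the cube. The discarded terms have $L_2$ norm at most $(1-\epsilon)^d$. Thus $\mathbb E(Q_p(y)-1)_+\le\epsilon/A$ for uniform signs $y$. By Lemma 9,

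$$\mathbb E_\omega\max_aQ_p(z^a)\le1+\sum_a\mathbb E(Q_p(z^a)-1)_+\le1+2\epsilon.$$

Altogether, $\mathrm{OPT}(u)\le1+3\epsilon$.

**The MDP.** Round the nonzero entries of $u$ to rationals with total error at most $\epsilon$. This changes $\mathrm{OPT}$ by at most $\epsilon$.

Take $N=M+2n$ states: the indices $s\in[M]$, and pairs $(j,\pm)$ for $j\in[n]$. Let every transition probability be $1/N$, except that

$$P\big((j,\pm)\mid s,a\big)=\frac1N\pm\eta\,u_{s,a}(j),\qquad s\in[M].$$

Choose a rational $\eta>0$ of polynomial length with $2\eta\sum_{s,a}\|u_{s,a}\|_1\le\min(\beta_0,1/N)$. Then all entries are positive, $P_C$ is uniform, and $\beta\le\beta_0$.

Every row gives mass $1/N$ to each $s\in[M]$, so $w_\pi(s)=1/N$ under every policy. It follows that

$$w_\pi(j,\pm)=\frac1N\pm\frac\eta N\sum_{s,a}\pi(a\mid s)\,u_{s,a}(j).$$

By Lemma 1, $D(P)=\eta\,\mathrm{OPT}(u)/N$. For any $K<c\sqrt{A-1}$ and sufficiently small $\epsilon$, a $K$-tight certificate therefore distinguishes the two kinds of games. Taking $c$ close to 1 proves the theorem. ∎

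### A.4 Proof of Theorem 5

**Upper bound.** For $d=w_\pi-w_C$ we have $d(I-P_\pi)=w_CE_\pi$. On $\mathcal E_{A,H}$ this gives

$$\|d\|_1/H\le\|w_CE_\pi\|_1\le2\|d\|_1.$$

The array $u'_{s,a}=w_C(s)(P(s,a)-P(s,1))$ thus satisfies $2D(P)/H\le\mathrm{OPT}(u')\le4D(P)$. By Theorem 2, $B=H\,\mathrm{SDP}(u')/2$ proves part 1.

For the lower bounds, we build a short process whose intermediate states depend only weakly on the policy, and whose final state is held for about $H$ steps.

**One round.** If $A\ge129$, let $k$ be the largest number of the form $2^i-1$ not exceeding $A-2$. Otherwise let $k=127$. Define $\gamma>0$ by $\gamma^2=4\ln(k+2)/k$. Then $\gamma^2\le1/5$ and $\gamma=\Theta(\sqrt{\ln A/A})$.

Take an instance of Hadamard constraints with $\delta=\min(2^{-k},1/H)$. In the *yes* case its value is at least $1-1/H$. In the *no* case it is at most $(k+2)2^{-k}$.

In a *round*, a random constraint $\Gamma$ is drawn and the agent selects one of its satisfying assignments. A uniformly random variable $J$ of $\Gamma$ is then drawn, and $b$ denotes the bit selected for it.

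**Lemma 10.** *In the no case, for every randomized selection rule, the biases $\mu_j=\mathbb E[(-1)^b\mid J=j]$ satisfy $\mathbb E\mu_J^2\le\gamma^2$.*

*Proof.* Draw a global assignment $x$ with independent bits and $\mathbb E(-1)^{x_j}=\mu_j/2$. Suppose the agent selects bits $b_1,\dots,b_k$ for the variables $j_1,\dots,j_k$ of $\Gamma$. Then $x$ agrees with all of them, and so satisfies $\Gamma$, with probability $2^{-k}\prod_i(1+\frac12(-1)^{b_i}\mu_{j_i})$. The product therefore has expectation at most $k+2$.

By Jensen's inequality, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\ln(k+2)\ge k\,\mathbb E\ln\big(1+\tfrac12(-1)^b\mu_J\big)\ge\tfrac k4\,\mathbb E\mu_J^2.\qquad∎$$

**The MDP.** Fix $\ell\ge1$ and let $m=\ell+2\lceil\log_2H\rceil$. A state holds a step counter, a record $R$, a binary register $z$, and the current constraint. Initially $R$ and $z$ are empty. The process runs $2m$ rounds, with these updates:

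- Each round appends $J$ to $R$ and $b$ to $z$. The constraint and selection are forgotten, and a fresh constraint is drawn.
- After every second round, a uniformly random linear surjection over $\mathbb F_2$ shortens $z$ by one bit. The map is appended to $R$.
- After the last of these updates, $z$ has $m$ bits. A further random linear surjection, also appended to $R$, shortens it to $\ell$ bits. The resulting state $(R,z)$ is absorbing.

If $A\ge129$, a round and its updates take one step. Actions $2,\dots,k+2$ name the satisfying assignments. All other actions, including action 1, select one uniformly at random.

If $A\le128$, a round takes eight steps, during which the agent spells an eight-bit word whose prefix is held in the state. Action 1 writes 0 and the other actions write 1. A fixed set of 128 nonzero words names the assignments, and every other word selects uniformly at random.

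Absorption thus occurs at a fixed time $t_0\in\{2m,16m\}$. Let $\nu_t^\pi$ be the law of this process at time $t$. The MDP follows the process, except that at every step it restarts from the initial law with probability $1/H$.

This MDP belongs to $\mathcal E_{A,H}$ and has polynomial size for fixed $A,H,\ell$. Its stationary law is $w_\pi=\sum_{t\ge0}H^{-1}(1-1/H)^t\nu_t^\pi$. Let $V_t$ be the total variation distance between $\nu_t^\pi$ and $\nu_t^{\pi^C}$. The step counter separates the times $0,\dots,t_0$, so

$$\tfrac12\|w_\pi-w_C\|_1=\sum_{t<t_0}\tfrac1H\big(1-\tfrac1H\big)^tV_t+\big(1-\tfrac1H\big)^{t_0}V_{t_0}. \tag{5}$$

The law of $R$ does not depend on the policy. Under $\pi^C$, the register is always uniform given $R$, because each coordinate of a random satisfying assignment is unbiased.

**The yes case.** Fix an assignment $x$ of value at least $1-1/H$. Let $\pi$ select its restriction to $\Gamma$ whenever that restriction is satisfying. With probability at least $1-2m/H$, every appended bit equals $x_J$, and the final register then equals a fixed function of $R$. Under $\pi^C$, it equals that function with probability $2^{-\ell}$. By (5),

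$$D(P)\ge1-2^{-\ell}-18m/H. \tag{6}$$

**The no case.** Fix any policy. When the register has $i$ bits, define

$$\chi=\mathbb E_R\Big[2^i\sum_z\Pr(z\mid R)^2\Big]-1=\mathbb E_R\sum_{h\ne0}\mathbb E\big[(-1)^{\langle h,z\rangle}\mid R\big]^2.$$

Initially $\chi=0$. We track the two kinds of update.

*Appending a bit.* For each $(R,z)$, the policy induces a selection rule with biases $\mu^{R,z}_j$. Since $J$ is independent of $(R,z)$,

$$\Pr(z,b\mid R,J)=\Pr(z\mid R)\,\frac{1+(-1)^b\mu_J^{R,z}}2.$$

Square, sum over $z$ and $b$, and apply Lemma 10 for each $(R,z)$. The new value $\chi'$ satisfies $1+\chi'\le(1+\chi)(1+\gamma^2)$.

*Shortening from $i$ to $i'$ bits.* The transpose of a random surjection sends each nonzero vector to a uniform nonzero vector. The second formula for $\chi$ therefore gives

$$\chi'=\frac{2^{i'}-1}{2^i-1}\,\chi\le2^{i'-i}\chi.$$

Since $\gamma^2\le1/5$, we have $(1+4\gamma^2)(1+\gamma^2)^2\le1+8\gamma^2$. By induction, $\chi\le4\gamma^2$ after each one-bit shortening, and $\chi\le8\gamma^2$ throughout. After the final shortening, $\chi\le4\gamma^22^{\ell-m}\le4\gamma^2/H^2$.

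At the start of a round, the current constraint is independent of $(R,z)$. Cauchy–Schwarz then gives $V_t\le\frac12\sqrt\chi\le2\gamma$. Likewise $V_{t_0}\le\gamma/H$.

If $A\ge129$, (5) is therefore at most $(4m+1)\gamma/H$. If $A\le128$, we use $V_t\le1$ for $t<t_0$ together with $\gamma\ge1/3$, and (5) is at most $(48m+1)\gamma/H$. In both cases,

$$D(P)\le49m\gamma/H. \tag{7}$$

**Conclusion.** For part 2, take $\ell=1$, so that $m=O(\ln H)$. Once $H$ exceeds an absolute constant, the right side of (6) is at least $1/4$. Its ratio to the right side of (7) is then at least

$$\frac{H}{196m\gamma}=\Omega\Big(\frac H{\ln H}\sqrt{\frac A{\ln A}}\Big).$$

For part 3, take $A=2$, choose $\ell$ with $2^{-\ell}\le\epsilon/2$, and then take $H$ large enough that $49m/H\le\epsilon$. Now (6) gives $D(P)\ge1-\epsilon$ in the yes case, and (7) gives $D(P)\le\epsilon$ in the no case. ∎
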